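\documentclass[conference]{IEEEtran}
\usepackage{amssymb,amsmath,amsthm,algorithm,algorithmic}
\newcommand{\T}{\mathcal{T}}
\newcommand{\PP}{\mathcal{P}}
\newcommand{\diam}{\operatorname{diam}}
\newcommand{\opt}{\operatorname{OPT}}
\newcommand{\eps}{\varepsilon}
\newtheorem{problem}{Problem}
\newtheorem{definition}{Definition}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}

\begin{document}

\title{Relative distance comparisons suffice for hierarchical clustering in every metric space}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A crowd worker can usually pick the odd one out of three items, but cannot say how far apart the items are. Such triplets do not determine a good $k$-center, $k$-median or $k$-means clustering, because they do not relate scales in distant parts of the data. We show that in every metric space they do determine a good dendrogram. Only the choice of where to cut it needs further information.

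Our guarantees hold at once for all $k$ and all metrics that agree with the triplets, even if close calls are answered adversarially. One algorithm builds a dendrogram that can be pruned to at most $k$ clusters whose radius is within a constant factor of optimal. A second builds a dendrogram that can be cut into at most $(1+\eps)k$ clusters whose cost is within a factor $\operatorname{poly}(1/\eps)$ of the best cost with $k$ centers. This holds for $k$-median, $k$-means and every monotone symmetric norm, and the polynomial dependence on $1/\eps$ is necessary. If clusters must be entire subtrees, the right number of clusters for $n$ items and $k\le\sqrt n$ is $\Theta(k\log\log n)$. The main tool is a metric, computed from the triplets, that bounds the local distance ratios of every consistent metric.
\end{abstract}

\section{Introduction}
When similarity can be judged only by people, a clustering algorithm has to work with questions that people answer reliably. A standard question shows three items and asks which one is the outlier \cite{HU}. The answer is called a \emph{triplet}. Ukkonen \cite{U} proposed to cluster directly from triplets, by maximising the number of triplets that the clustering satisfies. His paper closes by asking what this method finds when the triplets come from a distance function, and how agglomerative clustering can be done with triplets. Behind both lies a more basic question: \emph{can triplets alone give a clustering that is provably good for the unknown distances, with no assumption on the data?}

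For flat clusterings the answer is no. If two groups of items are far apart, no triplet tells us which group is more spread out, and so which one should be split. Burkhardt et al.\ \cite{B} show that even with complete distance rankings from every item, $\Omega(2^k)$ centers are needed to approximate $k$-center within any fixed factor. They achieve a constant factor with $2^{k-1}$ centers for $k$-center, and with $(\log n)^{k+o(1)}$ centers for $k$-median and $k$-means.

Our main result is that \emph{this obstacle concerns only the place where a dendrogram is cut, and not the dendrogram itself}. From the triplets we compute one tree that contains a near-optimal clustering for every $k$, every standard center-based objective, and every metric that could have produced the triplets. Asking for a tree that contains a good clustering follows Balcan, Blum and Vempala \cite{BBV}.

Earlier guarantees for comparison-based hierarchies and partitions assume that the answers come from a hidden tree or a planted model \cite{EK,GPL,PEG}, or they count satisfied comparisons instead of distances \cite{U,MPG}. Guarantees for metric objectives use some numeric distances or exponentially many centers \cite{B}, or comparisons between two arbitrary pairs of items \cite{AGS,REGS}. The last kind of question does relate distant scales. With numeric distances, constant-factor hierarchies are known for $k$-center \cite{CCFM,DL} and $k$-median \cite{P,LNRW}, but they are built for one known metric. Results that recover distances or nets from comparisons need a Euclidean, geodesic or growth-restricted space \cite{KL,LG,LZ}. We use only the triangle inequality.

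\textbf{The results of this paper are the following.}
\begin{enumerate}
\item The triplets determine a metric that bounds the ratio $d(x,y)/d(x,z)$ in every consistent metric $d$ (Section~\ref{sect:metric}).
\item They determine a dendrogram that, for every $k$, can be pruned to a $162$-approximate $k$-center clustering (Section~\ref{sect:center}).
\item They determine a dendrogram that, for every $k$ and every monotone symmetric norm, can be cut into $(1+\eps)k$ clusters at $\operatorname{poly}(1/\eps)$ times the optimal cost (Section~\ref{sect:all}). We show that such a loss is unavoidable, and we find the number of clusters needed when only prunings are allowed.
\item $O(n^2\log n)$ adaptively chosen triplets are enough, which is optimal for $k$-center up to the logarithm. For fixed $k$, a single batch of $O(n\log^2 n)$ triplets is enough if a small fraction of the items may be ignored (Section~\ref{sect:practical}).
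\end{enumerate}

\section{Problem definitions and analysis}
Let $U$ be a set of $n\ge3$ items. The triplet $(a,b,c)$, which we identify with $(b,a,c)$, says that $c$ is the outlier among $a,b,c$. A set $\T$ of triplets is \emph{complete} if it has exactly one triplet for every three items. Until Section~\ref{sect:practical} the input is a complete set $\T$. The unknown metric $d$ may put distinct items at distance zero.

\begin{definition}
Let $\mu\ge1$. A metric $d$ is \emph{$\mu$-consistent} with $\T$ if
\[ d(a,b)\le\mu\min\{d(a,c),d(b,c)\}\quad\text{for all }(a,b,c)\in\T. \]
\end{definition}
The case $\mu=1$ is the model of \cite{U}, with ties broken arbitrarily. For $\mu>1$, an adversary decides all close calls. Our algorithms do not know $\mu$. Throughout, $\lambda=1+2\mu$, logarithms are to base $2$, and $\diam$ refers to $d$.

\subsection{Background about clustering with triplets}
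In \cite{U}, a clustering \emph{satisfies} $(a,b,c)$ if it puts $a$ and $b$ in one cluster and $c$ in another. The optimum of the resulting objective has a resolution limit.

\begin{proposition}
If $\T$ is complete, every clustering that satisfies the largest number of triplets has a cluster with more than $n/12$ items.
\end{proposition}
\begin{proof}
A random split in two satisfies $\frac14\binom n3$ triplets in expectation. A clustering whose clusters have at most $m$ items satisfies at most $\frac12n(m-1)(n-2)$. Hence $m-1\ge(n-1)/12$.
\end{proof}
So twelve clusters of equal size are never the optimum, however tight and well separated they are. We therefore measure quality by $d$, and output a hierarchy.

\subsection{Dendrograms, cuts and prunings}
A \emph{dendrogram} is a rooted tree whose leaves are the items. We identify a node with the set of leaves below it. A \emph{pruning} is a partition of $U$ into nodes. A \emph{cut of size $m$} is obtained by deleting at most $m-1$ edges and grouping the items by connected component. A pruning with $m$ clusters is a cut of size $m$.

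Each cluster is given a \emph{center}, which may be any item. The \emph{cost vector} of a clustering lists the distance from each item to the center of its cluster, and the \emph{cost} is a monotone symmetric norm of this vector. The $p$-norms with $p=1,2,\infty$ give $k$-median, (the square root of) $k$-means, and $k$-center. Let $\opt_k$ be the least norm of $(d(x,S))_{x\in U}$ over all $S\subseteq U$ with $|S|\le k$.

\begin{problem}
Given $\T$, find a dendrogram that contains, for every consistent $d$ and every $k$, a clustering with about $k$ clusters and cost $O(\opt_k)$.
\end{problem}

We handle all norms together. For nonnegative vectors $a,b$ indexed by $U$, say that $a$ is \emph{$(\alpha,\beta)$-dominated} by $b$ if
\[ |\{x: a_x>\alpha r\}|\le\beta\,|\{x: b_x>r\}|\quad\text{for all } r\ge0. \]
Given a dendrogram and $S\subseteq U$, let $u(x,S)$ be the least diameter of a node that contains $x$ and meets $S$.

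\begin{lemma}\label{lem:basic}
(a) If $a$ is $(\alpha,\beta)$-dominated by $b$, then $\|a\|\le\alpha\lceil\beta\rceil\|b\|$ for every monotone symmetric norm, and $\|a\|_p\le\alpha\beta^{1/p}\|b\|_p$.

(b) For every nonempty $S$ there is a cut of size $|S|$, with centers $S$, in which each $x$ is within $u(x,S)$ of its center.
\end{lemma}
\begin{proof}
(a) Sort both vectors in decreasing order and let $q=\lceil\beta\rceil$. Taking $r=b_i$ gives $a_{q(i-1)+1}\le\alpha b_i$. So $a$ is a sum of $q$ vectors, each at most $\alpha b$ after a permutation. For $p$-norms, integrate the defining inequality against $pr^{p-1}dr$; for $p=\infty$ take $r=\|b\|_\infty$.

(b) Mark the nodes that meet $S$. At each marked inner node, keep the edge to one marked child and delete the edges to the other marked children. This deletes $|S|-1$ edges and leaves one item of $S$ in each component. The center of $x$ lies below the lowest marked node that contains $x$.
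\end{proof}

\subsection{Mapping triplets to a metric}\label{sect:metric}
Clustering algorithms rely on steps such as ``double the radius'', which a single comparison cannot express. Our substitute is to add to a set all items that keep it from being a perfect cluster. For nonempty $A\subseteq U$ let
\[ A^+=A\cup\{z\notin A: (x,y,z)\notin\T\text{ for some distinct }x,y\in A\}. \]
Call $A$ \emph{closed} if $A^+=A$. For exact triplets without ties, these are the classical Apresjan clusters \cite{BB}. The map $A\mapsto A^+$ is monotone under inclusion. It has three further properties, where $d$ is any $\mu$-consistent metric.
\begin{itemize}
\item[(C1)] For distinct $x,y,z$, either $z\in\{x,y\}^+$ or $y\in\{x,z\}^+$. Indeed, $\T$ does not contain both $(x,y,z)$ and $(x,z,y)$.
\item[(C2)] $\diam A^+\le\lambda\diam A$. Indeed, if $(x,y,z)\notin\T$, then $z$ is within $\mu\,d(x,y)$ of $x$ or of $y$.
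\item[(C3)] If $d(x,y)>\mu\,d(x,z)$, then $z\in\{x,y\}^+$. This restates consistency.
\end{itemize}
We measure the scale of a pair by how soon its repeated expansion stops, and where.

\begin{theorem}\label{thm:level}
Given $\T$ and an integer $s\ge0$, let $M=n+s$. One can compute in polynomial time a symmetric integer function $\ell$, with $\ell(x,x)=M$ and $M<\ell(x,y)\le Mn$ for $x\ne y$, such that for all $x,y,z$:
\begin{itemize}
\item[(a)] $\ell(y,z)\le\max\{\ell(x,y),\ell(x,z)\}+1$;
\item[(b)] if $\ell(x,y)\le\ell(x,z)+s$, then $d(x,y)\le\mu\lambda^{s+2}d(x,z)$ for every $\mu$-consistent $d$.
\end{itemize}
\end{theorem}
\begin{proof}
Repeated expansion of $A$ first reaches a closed set $\langle A\rangle$ after $t(A)\le n-1$ steps. Put
\[ \ell(A)=M\,|\langle A\rangle|-t(A),\qquad \ell(x,y)=\ell(\{x,y\}). \]
Singletons are closed, so the stated range holds. We have $\ell(A^+)=\ell(A)+1$ unless $A$ is closed. Also, $A\subseteq B$ implies $\ell(A)\le\ell(B)$: if $\langle A\rangle=\langle B\rangle$ then $t(B)\le t(A)$, and otherwise $\ell(A)\le M|\langle B\rangle|-M\le\ell(B)$.

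Part (a) is trivial unless $x,y,z$ are distinct. In that case $\{y,z\}$ lies in $\{x,y\}^+$ or in $\{x,z\}^+$ by (C1), and (a) follows.

For (b), suppose $d(x,y)>\mu\lambda^{s+2}d(x,z)$. Let $B$ be the result of expanding $\{x,z\}$ exactly $s+2$ times. By (C2), $\mu\diam B<d(x,y)$. So $y\notin B$, and $B\subseteq\{x,y\}^+$ by (C3). If $B$ is not closed, then
\[ \ell(x,z)+s+2=\ell(B)\le\ell(x,y)+1. \]
If $B$ is closed, then $\langle\{x,y\}\rangle$ strictly contains $B=\langle\{x,z\}\rangle$, and
\[ \ell(x,y)\ge M(|B|+1)-(n-1)\ge\ell(x,z)+s+1. \]
In both cases $\ell(x,y)>\ell(x,z)+s$.
\end{proof}

\begin{corollary}\label{cor:rho}
Given $\T$ and $\tau\ge1$, one can compute in polynomial time a metric $\rho$, positive on distinct items, such that for every $\mu$-consistent $d$ and all $x,y,z$,
\[ \rho(x,y)\le\tau\rho(x,z)\ \Longrightarrow\ d(x,y)\le\kappa\,d(x,z), \]
where $\kappa=\mu\lambda^5\tau^{\log\lambda}$.
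\end{corollary}
\begin{proof}
Take $s=\lceil\log4\tau\rceil$. Let $q(x,y)=2^{\ell(x,y)}$ for $x\ne y$, and $q(x,x)=0$. Then $q(y,z)\le2\max\{q(x,y),q(x,z)\}$. Frink's lemma \cite{F} states that for a symmetric function with this property, the shortest-path metric $\rho$ with edge lengths $q$ satisfies $q/4\le\rho\le q$. So $\rho(x,y)\le\tau\rho(x,z)$ implies $\ell(x,y)\le\ell(x,z)+s$. Apply Theorem~\ref{thm:level}(b), with $s+2\le\log\tau+5$.
\end{proof}
The conclusion has the form of a quasisymmetry bound \cite{TV}. It compares only distances with a common endpoint, so the analyses below may not compare scales at different places.

\section{An approximation algorithm for $k$-center}\label{sect:center}
Algorithm~\ref{alg:1} is the familiar hierarchy of nested nets \cite{CCFM,DL}, with $\ell$ in place of the logarithm of the distance.

\begin{algorithm}[t]
\caption{A dendrogram for $k$-center}\label{alg:1}
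\begin{algorithmic}[1]
\STATE Compute $\ell$ with $s=2$. Let $N_M=U$, and make each item the \emph{leader} of its own cluster.
\FOR{$h=M+1,\dots,Mn$}
\STATE Let $N_h$ be a maximal subset of $N_{h-1}$ in which distinct items have $\ell>h$.
\STATE Merge the cluster of each $c\in N_{h-1}\setminus N_h$ into that of some $c'\in N_h$ with $\ell(c,c')\le h$. The results are the nodes of level $h$, with leaders $N_h$.
\ENDFOR
\end{algorithmic}
\end{algorithm}

\begin{theorem}\label{thm:center}
For every $\mu$-consistent $d$ and every $k$, the dendrogram of Algorithm~\ref{alg:1} has a pruning with at most $k$ clusters whose $k$-center cost is at most $2\mu\lambda^4\opt_k$. For $\mu=1$ the factor is $162$.
\end{theorem}
\begin{proof}
By induction and Theorem~\ref{thm:level}(a), every item $x$ in a node of level $h$ with leader $c$ has $\ell(c,x)\le h+1$.

Call a node \emph{small} if it lies within distance $2\mu\lambda^4\opt_k$ of one of its items. Leaves are small, so the small nodes with no small ancestor form a pruning. Suppose there are more than $k$ of them. Then two, at levels $h\le h'$, have leaders $c,c'$ with the same nearest optimal center, so $d(c,c')\le2\opt_k$. Both leaders are in $N_h$, so $\ell(c,c')\ge h+1$.

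Let $K$ be the parent of the first node and $c^+$ its leader. For $x\in K$ we have $\ell(c^+,x)\le h+2$ and $\ell(c^+,c)\le h+1$. Hence $\ell(c,x)\le h+3\le\ell(c,c')+2$. Theorem~\ref{thm:level}(b) gives $d(c,x)\le2\mu\lambda^4\opt_k$. So $K$ is small, a contradiction.
\end{proof}

\section{An algorithm for all objectives}\label{sect:all}
\subsection{Outline of the algorithm}
For $k$-median it matters how many items lie near a point. We would like each cluster to contain a ball that is as heavy as any ball centered in the cluster. This is impossible when the density grows exponentially along a line, since the heaviest point of a cluster then has a heavier neighbour outside it. Algorithm~\ref{alg:2} gives each cluster on such a slope $L$ heavy balls of its own, further uphill. The analysis shows that these clusters need at most about $k/L$ extra centers.

Choosing dense balls first is an idea from \cite{CKMN,MP}, and linking a point to a denser neighbour is an idea from mode seeking \cite{VS}. Below, $B(x,r)$ is the closed ball in the metric $\rho$.

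\begin{algorithm}[t]
\caption{A dendrogram for all objectives}\label{alg:2}
\begin{algorithmic}[1]
\STATE Input: $\T$ and $\eps\in(0,1]$. Let $L=\lceil2/\eps\rceil+1$ and $\Lambda=50L$. Compute $\rho$ with $\tau=2\Lambda^2$.
\STATE Let $r_j=\Lambda^j\min_{x\ne y}\rho(x,y)/12$. Let $\PP_{-1}$ be the partition into singletons.
\FOR{$j=0,1,\dots$ until $\PP_j=\{U\}$}
\STATE Order $U$ by nonincreasing $w_j(x)=|B(x,r_j)|$.
\STATE In this order, add an item to $N_j$ if its $\rho$-distance to all items already added exceeds $5r_j$.
\STATE Assign each cluster of $\PP_{j-1}$ to the point of $N_j$ that is nearest to it in $\rho$.
\STATE For $y\in N_j$, let $\pi(y)$ be the first point of $N_j$ in $B(y,11r_j)$. This defines a forest, whose roots are the points with $\pi(y)=y$.
\STATE If $y$ has depth $h$ in this forest, its \emph{anchor} is its ancestor of depth $L\max\{0,\lfloor h/L\rfloor-1\}$.
\STATE Form $\PP_j$ by merging all clusters that are assigned to points with the same anchor.
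\ENDFOR
\STATE Return the dendrogram with levels $\PP_0,\PP_1,\dots$
\end{algorithmic}
\end{algorithm}

The partition $\PP_0$ consists of singletons. The loop stops at the latest when $5r_j$ exceeds the $\rho$-diameter of $U$, so it has polynomially many rounds. A set that occurs on several levels counts as a separate node on each. The analysis uses only the following properties.

\begin{lemma}\label{lem:witness}
Every $K\in\PP_j$ has a set $W(K)\subseteq N_j$ of \emph{witnesses} such that:
\begin{itemize}
\item[(a)] the union of $K$ and the balls $B(y,2r_j)$, $y\in W(K)$, has $\rho$-diameter at most $44Lr_j$;
\item[(b)] $w_j(x)\le w_j(y)$ for all $x\in K$ and $y\in W(K)$;
\item[(c)] either $K$ is a \emph{peak}, meaning that $W(K)=\{y\}$ and $B(y,2r_j)\subseteq K$, or $K$ is a \emph{slope}, meaning that $|W(K)|=L$. Different slopes in $\PP_j$ have disjoint witness sets.
\end{itemize}
\end{lemma}
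\begin{proof}
See Appendix~\ref{app:witness}.
\end{proof}

\subsection{The guarantee}
Let $\kappa$ be the constant of Corollary~\ref{cor:rho} for $\tau=2\Lambda^2$, and let $C=4\kappa$. For fixed $\mu$ we have $C=O(\eps^{-2\log\lambda})$, which is $O(\eps^{-3.17})$ when $\mu=1$.

\begin{theorem}\label{thm:main}
The dendrogram of Algorithm~\ref{alg:2} has the following property. For every $\mu$-consistent $d$ and every nonempty $S\subseteq U$, there is a set $S'$ with $|S'|\le(1+\eps)|S|$ such that $u(\cdot,S')$ is $(C,30/\eps)$-dominated by $d(\cdot,S)$.
\end{theorem}
\begin{proof}
See Appendix~\ref{app:main}.
\end{proof}
Together with Lemma~\ref{lem:basic} this gives our main conclusion.

\begin{corollary}\label{cor:main}
For every $\mu$-consistent $d$, every $k$ and every monotone symmetric norm, this one dendrogram has a cut of size at most $(1+\eps)k$ and cost at most $(31C/\eps)\opt_k$.
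\end{corollary}
The factor depends neither on $n$ nor on the spread or dimension of $d$. For $k<1/\eps$ no extra cluster is used.

\subsection{Optimality}
The trade-off in Corollary~\ref{cor:main} is not caused by the lack of numeric distances.

\begin{theorem}\label{thm:slack}
For every integer $\alpha\ge2$ there is a metric space on which every dendrogram fails, for some $k=O(\alpha^9)$, to have a cut of size $k$ and cost at most $\alpha\opt_k$, either for $k$-means or for $k$-center.
\end{theorem}
\begin{proof}
See Appendix~\ref{app:slack}.
\end{proof}
Taking $\eps<1/k$, we see that the factor in Corollary~\ref{cor:main} must be $\Omega(\eps^{-1/9})$.

For $k$-center we needed only prunings. For $k$-median, prunings require more clusters, and we can say how many.

\begin{theorem}\label{thm:prune}
(a) From $\T$ one can compute in polynomial time a binary dendrogram with the following property. For every $\mu$-consistent $d$ and every nonempty $S$, it has a pruning with $O(|S|\log\log n)$ clusters whose cost vector is $(O_\mu(1),180)$-dominated by $d(\cdot,S)$.

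(b) Let $\alpha,m\ge1$ be integers and let $k\ge2$ be even. There is a complete $\T$ on $n\le k(4\alpha2^m)^{2^m}$ items such that, for every dendrogram, some $1$-consistent $d$ forces every pruning of $k$-median cost at most $\alpha\opt_k$ to have at least $km/4$ clusters.
\end{theorem}
\begin{proof}
See Appendix~\ref{app:prune}.
\end{proof}
For constant $\alpha$ the lower bound is $\Omega(k\log\log(n/k))$. The two bounds thus match for $k\le\sqrt n$.

\section{Practical considerations}\label{sect:practical}
A complete set of triplets can be collected in one batch, but it has cubic size. Far fewer questions are enough.

\begin{theorem}\label{thm:few}
(a) An expected $O(n^2\log n)$ adaptively chosen triplets suffice for Theorems \ref{thm:center}, \ref{thm:main} and \ref{thm:prune}(a), with $\mu$ replaced by $(1+\mu)^4$. The guarantee of Theorem~\ref{thm:center}, with any finite factor, requires $\Omega(n^2)$ triplets.

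(b) Fix $k$, $\delta\in(0,1]$ and a $\mu$-consistent $d$. One batch of $O(n(k/\delta)^2\log^2n)$ triplets, chosen without knowing $d$, gives a dendrogram for which the following holds with probability at least $1-1/n$. For every nonempty $S$ with $|S|\le k$ there is a cut of size at most $(1+\eps)|S|$ in which, for all $r\ge0$, at most
\[ (31/\eps)\,\bigl(|\{x:d(x,S)>r\}|+\delta n\bigr) \]
items are farther than $(4C+2)(1+\mu)^2r$ from their centers.
\end{theorem}
\begin{proof}
See Appendix~\ref{app:few}.
\end{proof}

By the lower bound of \cite{B}, choosing the cut needs outside information. It can come from a user who inspects the tree, or from one number per node. In each node $K$ fix an item $v$, and let $z\in K$ be farthest from $v$ in $\rho$. Then $d(v,z)\le\diam K\le2\kappa\,d(v,z)$. Replace each such estimate by the largest estimate in its subtree. This gives an ultrametric, on which the $p$-norm objectives can be optimised exactly for all $k$ \cite{D}. So $n-1$ distances, chosen before $k$ and $p$ are known, locate a good cut at the loss of another factor $2\kappa$.

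\section{Conclusion and Future Work}
Triplets cannot tell us where to cut a dendrogram, but in every metric space they give a dendrogram that contains near-optimal clusterings for all center-based objectives considered here. This answers the question of \cite{U} on agglomerative clustering, with worst-case guarantees.

Three things remain open. First, the constant $C$ is far too large to predict behaviour on real data, and we have not tried to optimise it. Second, Theorem~\ref{thm:slack} does not rule out a tree built for $k$-median alone that has constant-factor cuts of size exactly $k$. Third, our noise model covers close calls, but not persistent random errors on easy questions.

\appendix
\subsection{Proof of Lemma~\ref{lem:witness}}\label{app:witness}
All distances in this proof are in $\rho$. Write $r=r_j$. By induction and (a), the clusters of $\PP_{j-1}$ have diameter at most $r$. Say that an item is assigned to $y$ if its cluster is. We first record two facts.

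\emph{If $x$ is assigned to $y$, then $\rho(x,y)\le6r$ and $w_j(x)\le w_j(\pi(y))$.} By line 5 there is $y'\in N_j$ within $5r$ of $x$ that comes no later than $x$ in the order. So the cluster of $x$ is within $5r$ of $y$, and $\rho(x,y)\le6r$. Then $\rho(y,y')\le11r$, so $\pi(y)$ comes no later than $y'$.

\emph{Every item of $B(y,2r)$, $y\in N_j$, is assigned to $y$.} A cluster that meets this ball lies in $B(y,3r)$, so it is more than $2r$ from every other point of $N_j$.

Let $K\in\PP_j$ come from the anchor $a$, and let $G$ be the set of points of $N_j$ with that anchor.

If $a$ is a root, then $a\in G$, and we put $W(K)=\{a\}$. The second fact makes $K$ a peak. Weights do not decrease along $\pi$, so the first fact gives (b).

Otherwise $a$ has depth $(i-1)L$ with $i\ge2$, and $G$ consists of its descendants of depth $iL,\dots,(i+1)L-1$. Choose $y\in G$ with $\pi(y)$ earliest in the order. Then $y$ has depth $iL$, since otherwise $\pi(y)\in G$ would be a better choice. Put
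\[ W(K)=\{\pi(y),\pi^2(y),\dots,\pi^L(y)\}. \]
The first fact and the choice of $y$ give (b). The witnesses have depths $(i-1)L,\dots,iL-1$ and descend from $a=\pi^L(y)$. So each of them determines $a$, which gives (c).

In both cases, the points of $G\cup W(K)$ are at most $2L-1$ steps below $a$, and so within $11(2L-1)r$ of it. Hence $K$ and the balls in (a) lie in $B(a,22Lr)$. \hfill$\square$

\subsection{Proof of Theorem~\ref{thm:main}}\label{app:main}
Write $K^\uparrow\in\PP_{j+1}$ for the parent of a non-root node $K\in\PP_j$. The next lemma is the only place where $d$ and $\rho$ interact.

\begin{lemma}\label{lem:transfer}
Let $K\in\PP_j$ and $\diam K^\uparrow>C\Delta$. Let $v$ lie in $K$ or in $B(y,2r_j)$ for some $y\in W(K)$. Then $d(v,z)\le2\Delta$ implies $\rho(v,z)\le r_j$.
\end{lemma}
\begin{proof}
By Lemma~\ref{lem:witness}(a), every $x\in K^\uparrow$ has $\rho(v,x)\le r_{j+1}+r_{j+2}\le\tau r_j$. If $\rho(v,z)>r_j$, Corollary~\ref{cor:rho} gives $d(v,x)\le2\kappa\Delta$ for all these $x$. Then $\diam K^\uparrow\le C\Delta$.
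\end{proof}

Let $k=|S|$. Assign every item to a nearest point of $S$ under $d$, and let $P(x)$ be the resulting cluster of $x$.

\emph{Step 1: thresholds.} Let $b=\lceil12/\eps\rceil$. Call an integer $t$ \emph{admissible} if $t=0$, or if $t\ge1$ and $b2^t\le n$. For such $t$, let $Z_t$ consist of $2^t-1$ items farthest from $S$, and let $\Delta_t=\max_{x\notin Z_t}d(x,S)$.

List the items as $x_1,\dots,x_n$ by nondecreasing $|P(x)|$. Put $\theta_0=1$, and $\theta_t=|P(x_{b2^t})|/2$ for admissible $t\ge1$. We have $\sum_x1/|P(x)|\le k$. The items with index in $(b2^{t-1},b2^t]$ contribute at least $b2^t/(4\theta_t)$ to this sum. Therefore
\begin{equation}\label{eq:sum}
\sum_{t\ge1}|Z_t|/\theta_t\le4k/b\le\eps k/3 .
\end{equation}

Call $x$ \emph{$t$-active} if $x\notin Z_t$ and $|P(x)\setminus Z_t|\ge\theta_t$. All items are $0$-active. For $t\ge1$, an item that is not $t$-active is of one of three kinds. It may lie in $Z_t$. It may have $|P(x)|<2\theta_t$, which holds for fewer than $b2^t$ items. Or it lies outside $Z_t$ in a cluster that has more than half of its items in $Z_t$, which holds for at most $|Z_t|$ items. So fewer than $(b+2)2^t$ items are not $t$-active.

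\emph{Step 2: the centers.} Call a node $K$ \emph{relevant} if it is the root, or if for some admissible $t$ it contains a $t$-active item and $\diam K^\uparrow>C\Delta_t$. The parent of a relevant node is relevant. The \emph{minimal} relevant nodes, those with no relevant child, are pairwise disjoint. Let $S'$ contain one item from each of them.

Let $x$ be $t$-active, and let $K$ be the lowest relevant node that contains it. Then $K$ meets $S'$. If $K$ is not a leaf, its child containing $x$ is not relevant, so $\diam K\le C\Delta_t$. In either case $u(x,S')\le C\Delta_t$.

Now fix $r\ge0$, let $e=|\{x:d(x,S)>r\}|$, and take the least $t\ge0$ with $2^t>e$. If $e=0$, then $\Delta_0\le r$, and no item has $u(x,S')>Cr$. Otherwise $2^t\le2e$. If $t$ is admissible, then $\Delta_t\le r$, so fewer than $(b+2)2^t$ items have $u(x,S')>Cr$. If $t$ is not admissible, the same holds because $n<b2^t$. Finally $(b+2)2^t\le2(b+2)e\le30e/\eps$. This proves the domination.

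It remains to count the minimal relevant nodes. We may assume that the root is not minimal, since otherwise $|S'|=1$.

\emph{Step 3: every witness carries unit mass.} Define a measure on $U$ by
\[ \nu(A)=|A\cap S|+\sum_{t\ge1}|A\cap Z_t|/\theta_t , \]
where the sum is over admissible $t$. By \eqref{eq:sum}, $\nu(U)\le(1+\eps/3)k$. We claim that for every non-root relevant $K\in\PP_j$,
\begin{equation}\label{eq:mass}
\nu(B(y,2r_j))\ge1\quad\text{for all }y\in W(K).
\end{equation}
Take $t$ and a $t$-active $x\in K$ with $\diam K^\uparrow>C\Delta_t$. All of $P(x)\setminus Z_t$ is within $d$-distance $2\Delta_t$ of $x$. So $w_j(x)\ge\theta_t$ by Lemma~\ref{lem:transfer}, and $|B(y,r_j)|\ge\theta_t$ by Lemma~\ref{lem:witness}(b).

If $B(y,r_j)\subseteq Z_t$, then $t\ge1$ and \eqref{eq:mass} follows. Otherwise take $v\in B(y,r_j)\setminus Z_t$. Some $s\in S$ has $d(v,s)\le\Delta_t$. Lemma~\ref{lem:transfer} gives $\rho(v,s)\le r_j$. So $s\in B(y,2r_j)$, and \eqref{eq:mass} follows again.

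\emph{Step 4: counting.} A minimal relevant peak contains its witness ball, and these nodes are disjoint. So there are at most $\nu(U)$ of them.

For the slopes, go through the levels from the top down. We maintain a family $\mathcal F$ of sets of $\nu$-measure at least $1$, initially empty. Before level $j$ is treated, its members are at $\rho$-distance more than $r_{j+1}$ from each other.

For each minimal relevant slope $K\in\PP_j$, let $V_K$ be the union of its $L$ balls $B(y,2r_j)$. At most one member of $\mathcal F$ is within $\rho$-distance $r_j$ of $V_K$, because $(44L+2)r_j\le r_{j+1}$. Remove these members, and then insert the witness balls of all these slopes.

The new balls have measure at least $1$ by \eqref{eq:mass}. Their centers are distinct points of $N_j$ by Lemma~\ref{lem:witness}(c). So they are more than $r_j$ from each other, and also from the remaining members. The invariant is thus kept, and $\mathcal F$ grows by at least $L-1$ per slope. At the end $\mathcal F$ consists of disjoint sets, so $|\mathcal F|\le\nu(U)$. There are therefore at most $\nu(U)/(L-1)$ minimal relevant slopes, and
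\[ |S'|\le(1+\eps/2)(1+\eps/3)k\le(1+\eps)k. \qquad\square \]

\subsection{Proof of Theorem~\ref{thm:slack}}\label{app:slack}
Let $g=40\alpha^3$, $m=5\alpha g$, $q=10\alpha m+1$ and $R=8\alpha^2qm^2$. There are $q$ parallel \emph{lines}, each with $m$ locations. Location $(a,i)$, the $i$-th on line $a$, holds $R^{m-i}$ items. The distance between $(a,i)$ and $(a',i')$ is $|i-i'|$, plus $g$ if $a\ne a'$. Suppose that a dendrogram has $\alpha$-approximate cuts for both objectives and all $k\le qm=O(\alpha^9)$.

Let $\mathcal C_0$ be its $k$-center cut for $k=5\alpha$. Centers at $(1,g),(1,2g),\dots,(1,m)$ show that $\opt_k\le2g$. So the clusters of $\mathcal C_0$ have diameter at most $4\alpha g<m-1$.

For $1\le i<m$, let $\mathcal C_i$ be its $k$-means cut for $k=qi$. Placing centers at all $(a,j)$ with $j\le i$ gives a sum of squares of at most $2qR^{m-i-1}$. So $\mathcal C_i$ has sum of squares at most $2\alpha^2qR^{m-i-1}$. This has two consequences.
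\begin{itemize}
\item At each location $(a,j)$ with $j\le i$, at most a fraction $2\alpha^2q/R<1$ of the items have their center elsewhere. Hence each of these $qi$ locations holds the center of exactly one cluster, and there are no other clusters.
\item Summed over $a$, the fraction of the items at $(a,i+1)$ whose center is on another line is at most $2\alpha^2q/g^2$.
\end{itemize}

Pick a random item $x_{a,j}$ at each location. Say that line $a$ \emph{fails} if, in some $\mathcal C_i$ with $i\ge1$, the center of $x_{a,i+1}$ is on another line, or the center of some $x_{a,j}$ with $j\le i$ is not at $(a,j)$. The expected number of failing lines is at most
\[ 2\alpha^2qm/g^2+2\alpha^2q^2m^2/R=q/2. \]
Fix a choice in which at least $q/2$ lines do not fail.

On such a line, each $x_{a,i+1}$ shares its cluster of $\mathcal C_i$ with some $x_{a,j}$, $j\le i$, and this cluster has its center on line $a$. These links lead from $x_{a,m}$ to $x_{a,1}$, which $\mathcal C_0$ separates. So for some $i$, a component of $\mathcal C_i$ with its center on line $a$ contains one of the fewer than $5\alpha$ edges deleted for $\mathcal C_0$. Each pair of an index $i$ and such an edge accounts for at most one line. Thus $q/2\le5\alpha m$, a contradiction. \hfill$\square$

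\subsection{Proof of Theorem~\ref{thm:prune}}\label{app:prune}
\emph{Part (a).} Run Algorithm~\ref{alg:2} with $\eps=1$ and contract nodes with one child. Call the result $H$. We rearrange $H$ along heavy paths \cite{ST}. Call one largest child of each inner node \emph{heavy}, and call all other nodes, including the root, \emph{light}. From a light node $X$ a path of heavy children leads to a leaf $b(X)$. The light children of the nodes on this path \emph{hang from} $X$. Together with $b(X)$ they partition $X$. Sort them into \emph{lists} by the value of $\lfloor\log|Y|\rfloor$, and order each list from the top of the path down.

The new tree $H'(X)$ starts with a balanced binary tree over $b(X)$ and the nonempty lists. Its depth is $\gamma=O(\log\log n)$. A list $Y_1,Y_2,\dots$ is replaced by a binary tree that splits off $Y_1$, then $Y_2$, and so on. Each $Y_i$ is replaced by $H'(Y_i)$. We output $H'(U)$.

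Given $d$ and $S$, take $S'$ from Theorem~\ref{thm:main} and mark the nodes of $H$ that meet it. The root is \emph{good}. A node that hangs from a good node is \emph{good} if it is marked and has a marked sibling, and \emph{spare} otherwise. There are at most $2|S'|$ good nodes, and the spare nodes are disjoint. For $x$ in a spare node $Y$ let $a_x=\diam Y^\uparrow$, with the parent taken in $H$. Let $a_x=0$ for all other items.

If a spare node $Y$ is unmarked, then $a_x\le u(x,S')$ on $Y$. If it is marked, then its heavy sibling is unmarked, is at least as large, and has $u(\cdot,S')\ge\diam Y^\uparrow$ throughout. These siblings are distinct maximal unmarked nodes, so they are disjoint. Hence $a$ is $(1,2)$-dominated by $u(\cdot,S')$.

We prune $H'(U)$ recursively, starting with $X=U$. For each list of $X$ that has $g\ge1$ good members, split $H'(X)$ along the path to that list, and split off the first $2g$ members (or all, if there are fewer). Recurse into the good members among these. All other pieces become clusters with center $b(X)$. This takes at most $\gamma+2$ splits per good node, so there are $O(|S|\log\log n)$ clusters.

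An item with positive cost lies in a node $Y$ that hangs from a processed node and is not processed itself. Its cost is at most $\diam Y^\uparrow$. If $Y$ is spare, this is $a_x$. Otherwise $Y$ is good and comes after position $2g$ in its list. The first $2g$ members then include at least $g$ spare nodes. So we can match such nodes $Y$ to distinct spare nodes $Y'$ earlier in the same list. We have $|Y|<2|Y'|$ and $\diam Y^\uparrow\le\diam Y'^\uparrow$. The cost vector is thus $(1,3)$-dominated by $a$, and so $(C,180)$-dominated by $d(\cdot,S)$.

\emph{Part (b).} The instance is in the spirit of the lower bounds in \cite{B}. Let $c=k/2$, $q=2^m$ and $R=4\alpha q$. Take $c$ \emph{blocks}. Each consists of groups $G_0,\dots,G_q$ with $|G_i|=R^{q-i}$. Fix a binary tree on all items in which every group, every union $G_0\cup\dots\cup G_i$, and hence every block is a node. Let $\T$ be the triplets displayed by this tree.

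Choose an index $i\ge1$ separately in each block. Put distance $0$ within each group and within $G_0\cup\dots\cup G_{i-1}$, distance $1/|G_i|$ between all other items of the block, and distance $c$ between blocks. Every such choice is a $1$-consistent ultrametric. With centers in $G_0$ and $G_i$ a block costs at most $2/R$. So $\alpha\opt_k\le c/(2q)$.

Take any dendrogram. We may assume that it is binary, since refining it only adds prunings. Restrict it to one block. Cutting the restricted tree at depth $m$ gives at most $q$ parts, and these refine every pruning of the block with at most $m+1$ clusters. Each of the $q+1$ groups has at least a fraction $1/q$ of its items in one part. So the same part $Q$ does this for two indices $i'<i$. Choose this $i$ for the block. Then $Q$ contains two sets of at least $|G_i|/q$ items each, at distance $1/|G_i|$ from one another. Any cluster containing $Q$ costs at least $1/q$.

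A pruning of cost at most $c/(2q)$ has no cluster that meets two blocks. At most $c/2$ blocks can have $m+1$ or fewer clusters. So it has at least $(m+2)c/2\ge km/4$ clusters. \hfill$\square$

\subsection{Proof of Theorem~\ref{thm:few}}\label{app:few}
Fix an item $x$ and define a tournament on the other items. Let $a\to b$ if $(x,a,b)\in\T$. If $x$ is the outlier among $x,a,b$, orient the pair by a fixed order. If $a\to b$, then $d(x,a)\le\mu\,d(x,b)$ or $d(a,b)\le\mu\,d(x,b)$. In both cases $d(x,a)\le(1+\mu)d(x,b)$.

Run randomised Quicksort on this tournament, as in \cite{A}. If $a$ is placed before $b$, then $a\to b$, or $a\to p\to b$ for a pivot $p$. So $d(x,a)\le\varphi\,d(x,b)$, where $\varphi=(1+\mu)^2$. On any fixed tournament Quicksort makes $O(n\log n)$ comparisons in expectation \cite{AM}.

\emph{Part (a).} Compute this list for every $x$. For any three items, let each point to whichever of the other two comes first in its list. If two point to each other, declare the third to be the outlier. Otherwise the pointers form a cycle, all three distances are within a factor $\varphi^2$ of each other, and we declare any outlier. The metric $d$ is $\varphi^2$-consistent with the resulting complete set, to which we apply the theorems.

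For the lower bound, fix any complete $\T_0$. Let a random pair $\{a,b\}$ have distance $0$ and all other pairs distance $1$. Change $\T_0$ only on the triples that contain both $a$ and $b$, so that this metric is consistent. Since $\opt_{n-1}=0$, the set $\{a,b\}$ must be a node. On $\T_0$, an algorithm with $q$ questions touches at most $3q$ pairs and outputs at most $n/2$ nodes of size two. It fails for every other choice of $\{a,b\}$. So constant success probability requires $q=\Omega(n^2)$.

\emph{Part (b).} Draw a set $Q$ by sampling $\lceil2(k/\delta)\ln n\rceil$ items uniformly and independently. Ask about all triples that have at least two members in $Q$. With probability at least $1-1/n$, every item has a member of $Q$ among its $\lceil\delta n/k\rceil$ nearest items. Assume that this holds.

Put $g(x)=x$ on $Q$. For $x\notin Q$, sort $Q$ as above and let $g(x)$ be the first item. Then $d(x,g(x))\le\varphi\,d(x,Q)$. Define $d'(x,y)=d(g(x),g(y))$. Answer each triple by the triplet of its images under $g$; if two images coincide, make the third item the outlier. The metric $d'$ is $\mu$-consistent with these answers. Run Algorithm~\ref{alg:2} on them. Given $S$, take the set $S'$ of Theorem~\ref{thm:main} for $d'$ and the cut of Lemma~\ref{lem:basic}(b), and replace each center by its image under $g$.

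Fix $r$ and let $e=|\{x:d(x,S)>r\}|$. Call $x$ \emph{typical} if it is within $r$ of some $s\in S$ that has at least $\delta n/k$ items within distance $r$. At most $e+\delta n$ items are not typical. For typical $x$ we have $d(s,Q)\le r$ and $d(x,Q)\le2r$. Hence $d(x,g(x))\le2\varphi r$ and $d'(x,s)\le4\varphi r$.

By Theorem~\ref{thm:main}, at most $(30/\eps)(e+\delta n)$ items are farther than $4C\varphi r$ from their centers in $d'$. Every other typical item is within $(4C+2)\varphi r$ of its center in $d$. \hfill$\square$

\end{document}
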